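# Partial truth-functionality and probability

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask which uncertainty measures can be obtained when the additivity axiom of the fuzzy logic of probability is replaced by another equation. We consider *fine* measures, those for which the sure event splits into finitely many pieces of arbitrarily small influence. Suppose that a fine capacity satisfies an analytic equation, of any length, among the values of $\wedge,\vee$-combinations of events. If the equation is not singular along the whole diagonal, we prove that the capacity is a continuous function of finitely many bounded set functions that are additive of finite order. For equations in the four terms of the additivity axiom, these are ordinary probabilities. For an arbitrary nontrivial equation of this kind, such a representation holds locally on a dense open set of events, with an analytic function, and it can fail globally. The local theorem applies to the fine models of every axiom of Łukasiewicz logic with product that computes the degree of belief of a contingent formula from those of formulas equivalent neither to it nor to its negation.

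## 1 Introduction

The fuzzy theory $FP$ of [Hájek, Godo and Esteva, 1995] attaches to each crisp formula $\varphi$ a fuzzy proposition $f_\varphi$, and its models are exactly the finitely additive probabilities. Its characteristic axiom (FP4) computes the truth value of $f_{\varphi\vee\psi}$ from those of $f_\varphi$, $f_\psi$ and $f_{\varphi\wedge\psi}$. The same paper obtains necessity measures from another axiom of this kind, adds a product conjunction to the language, and proposes to reach further uncertainty formalisms by changing the characteristic axioms. Our aim is to find out what can be reached when the new axiom is an equation. We first explain the question and the answer informally.

### Between truth-functionality and no law at all

The probability of a conjunction is not determined by the probabilities of the conjuncts. Still, the probabilities of $\varphi$, $\psi$, $\varphi\wedge\psi$ and $\varphi\vee\psi$ are tied by an equation. We call such an equation a *law*, and we regard a measure that obeys one as partially truth-functional. A law may involve any number of compound events, and it need not be linear. One might expect long nonlinear laws to give uncertainty calculi unrelated to probability.

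### Earlier work

For short laws the answer is classical. A continuous, strictly increasing and associative operation on an interval is addition in a different scale [Aczél, 1966]. This is the core of the argument of [Cox, 1946], made precise in [Paris, 1994]. The same idea underlies the theory of decomposable measures [Dubois and Prade, 1982; Weber, 1984]. The $k$-additive measures of [Grabisch, 1997] obey longer linear laws; see also [Miranda, Grabisch and Gil, 2005] and, for variants built on a given pseudo-addition, [Mesiar, 1999]. In all this work the shape of the law is chosen in advance. We know of no earlier structure theorem for nonlinear laws of unrestricted length, where there is no associative operation to start from.

### An assumption on the events

Arguments of Cox's type need a rich supply of events [Halpern, 1999]. We assume that the measure is *fine*: for each $\varepsilon>0$ there is a finite partition such that changing an event inside one cell changes its value by at most $\varepsilon$. This is a numerical relative of the partition postulate of [Savage, 1954]. It mentions no reference probability and asks for no differentiability. It excludes atoms, and it also excludes necessity measures.

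### Does every law come from probability?

Not literally. The probability that $\varphi$ holds in each of $j$ jointly sampled worlds is a $j$-additive function of $\varphi$. It obeys a linear law, and every semialgebraic function of finitely many such quantities obeys a polynomial law. We prove two converses for fine measures.

- **Theorem 3.6.** Let a fine capacity $\mu$ obey a negation-free analytic law whose gradient does not vanish identically on the diagonal. Then
$$\mu(A)=h(P_1(A),\dots,P_r(A))\quad\text{for all events }A,$$
where $h$ is continuous and the $P_i$ are bounded, possibly signed, and additive of finite order.
- **Theorem 4.2.** For any nontrivial negation-free analytic law, a fine measure has such a representation, with $h$ analytic, near every event of a dense open set.

In these senses, a fine partially truth-functional measure is a truth function of finitely many additive quantities of finite order. Examples in Section 4 show that the first theorem needs fineness and that the second cannot be made global.

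### Fuzzy events as a tool

The statements concern crisp events, but the proofs pass through fuzzy ones. We show that a nonsingular law forces a law of large numbers, so that the measure extends to fuzzy events and obeys the law there too. The extension is then shown to be analytic, and its first Taylor coefficients are the $P_i$.

Extensions of set functions to fuzzy sets go back to [Zadeh, 1968; Owen, 1972; Aumann and Shapley, 1974]. We also borrow the elimination of terms by differencing [Wilson, 1918], the symmetrization argument of [Nisan and Szegedy, 1994], the comparison of polynomial approximations across scales [Campanato, 1964], and the series solution of multiplication equations [Poincaré, 1890].

Section 2 contains the definitions. In Section 3 we prove the global theorem. Section 4 treats singular laws, axioms with negation, and the limits of the results. Section 5 lists some open problems.

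## 2 Measures, laws and fuzzy events

**2.1 Events and theories.** Let $\mathcal B$ be a Boolean algebra of subsets of a set $\Omega$. Its members are *events*. The motivating case is the algebra of crisp formulas modulo classical equivalence. A *capacity* is a monotone map $\mu:\mathcal B\to[0,1]$ with $\mu(\emptyset)=0$ and $\mu(\Omega)=1$.

$RPL^+$ is Łukasiewicz logic with rational truth constants and product [Hájek, Godo and Esteva, 1995]. We only use the fact that its truth functions are semialgebraic. Let $FC$ be the theory over $RPL^+$ with the axioms $f_{true}$, $\neg f_{false}$, and $f_\varphi\to f_\psi$ for each tautology $\varphi\to\psi$, all in degree 1. Its models are the capacities.

All norms $|\cdot|$ of vectors are maximum norms, and $[k]=\{1,\dots,k\}$. For events $Z_i$ we write $Z_S=\bigcup_{i\in S}Z_i$, and for functions $x_i$ we write $x_S=\sum_{i\in S}x_i$. Partitions are finite and consist of events.

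**2.2 Definition.** Let $\mu:\mathcal B\to\mathbb R^d$ be bounded. The *influence* of an event $Z$ is
$$\|Z\|=\sup\{|\mu(A)-\mu(B)| : A\triangle B\subseteq Z\}.$$
We call $\mu$ *fine* if, for each $\varepsilon>0$, some partition of $\Omega$ has all its cells of influence at most $\varepsilon$.

Influence is monotone and subadditive, so $\|A\triangle B\|$ is a pseudometric. Balls, open sets and density of events refer to it. Both $\mu$ and the Boolean operations are continuous.

**2.3 Definition.** A *$k$-cube* $(W;Z_1,\dots,Z_k)$ is a list of pairwise disjoint, possibly empty events. Its *vertices* are the events $W\cup Z_S$. For an *array* $y=(y_S)_{S\subseteq[k]}$ put
$$\Delta y=\sum_{S\subseteq[k]}(-1)^{k-|S|}y_S .$$
A function $P:\mathcal B\to\mathbb R$ is *$j$-additive* if $\Delta(P(W\cup Z_S))_S=0$ for every $(j+1)$-cube. It is *additive of finite order* if it is $j$-additive for some $j$.

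Equivalently, on each finite subalgebra $P$ is a polynomial of degree at most $j$ in the indicators of the atoms. We allow negative values and a constant term.

**2.4 Definition.** A list of *positive terms* $t_1,\dots,t_s$ consists of pairwise inequivalent formulas built from variables $p_1,\dots,p_v$ with $\wedge$ and $\vee$. Let $\mu:\mathcal B\to[0,1]$. The *profile* of $\bar A\in\mathcal B^v$ is $(\mu(t_1(\bar A)),\dots,\mu(t_s(\bar A)))$.

(1) $\mu$ *obeys a law* in these terms if all profiles are zeros of a function $R$ that is real analytic, and not identically zero, on a connected open neighbourhood of $[0,1]^s$.

(2) A value $c\in[0,1]$ is *smooth* if all profiles sufficiently close to $(c,\dots,c)$ are zeros of a function that is analytic near this point, vanishes at it, and has nonzero gradient there.

(3) The list has *rank at most $k$*, where $k\ge2$, if the following holds for each $i$. There are $k$ pairs $(b_l^0,b_l^1)$ of Boolean evaluations, with $t_i(b_l^0)=0$ and $t_i(b_l^1)=1$, such that every other $t_j$ takes equal values on at least one pair.

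The rank is always at most $\max(2,s-1)$. Indeed, if $t_i$ and $t_j$ differ at $b$, then one of the pairs $(\bar0,b)$ and $(b,\bar1)$ serves for $j$.

A fine capacity has dense range in $[0,1]$, so any law $R$ that it obeys vanishes on the diagonal. If the gradient of $R$ does not vanish identically on the diagonal, then by analyticity all but finitely many values are smooth.

**2.5 Examples.**

(1) The terms $p$, $q$, $p\wedge q$, $p\vee q$ of (FP4) have rank 2. For $p\vee q$ use the pairs $(00,10)$, $(00,01)$. For $p$ use $(00,10)$, $(01,11)$. The other two cases follow by symmetry and duality.

(2) The *$n$-cube terms*, in variables $p_0,\dots,p_n$ with $n\ge2$, are
$$t_T=p_0\vee\bigvee_{1\le i<j\le n}(p_i\wedge p_j)\vee\bigvee_{i\in T}p_i\qquad(T\subseteq[n]).$$
Their instances are exactly the vertex families of $n$-cubes. Their rank is at most $n$: if $e_l$ makes only $p_l$ true, use $(\bar0,e_l)$ for $l\in T$ and $(e_l,\bar1)$ for $l\notin T$.

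(3) If $P$ and $Q$ are probabilities, then $\mu=\sqrt{(P^2+Q^2)/2}$ obeys the law $\Delta(\mu^2)=0$ on 3-cubes. Every $c>0$ is smooth.

(4) Necessity measures obey $(\mu(A\cap B)-\mu(A))(\mu(A\cap B)-\mu(B))=0$. This law is singular along the whole diagonal.

**2.6 Fuzzy events.** A *fuzzy event* is a function $x:\Omega\to[0,1]$ that is constant on the cells of some partition. For such a partition $\pi$, let $W_{\pi,x}$ be the random event that includes each cell independently, with probability given by $x$.

Fix an ultrafilter on the set of partitions that contains, for each partition, the set of its refinements. The *extension* of a bounded $m:\mathcal B\to\mathbb R^d$ is
$$M(x)=\lim_\pi\ \mathbb E\,m(W_{\pi,x}),$$
the limit being taken along the ultrafilter. Clearly $M(1_A)=m(A)$, and $M$ is monotone if $m$ is. We call $m$ *concentrated* if, for every $x$, the variance of each coordinate of $m(W_{\pi,x})$ tends to 0 as $\pi$ is refined.

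We shall use the following **transfer principle**. Let $m$ be concentrated, and let $(z_b)_{b\in B}$ be finitely many fuzzy events with sum 1. Then the vector $(M(z_L))_{L\subseteq B}$ is a limit of vectors $(m(Z_L))_{L\subseteq B}$, where the $Z_b$ are disjoint events covering $\Omega$. To see this, give each cell of $\pi$ independently the label $b$ with probability $z_b$. Each $Z_L$ is then distributed as $W_{\pi,z_L}$, and Chebyshev's inequality applies.

**2.7 Quoted results.**

(1) *Efron–Stein inequality* [Boucheron, Lugosi and Massart, 2013]. If $F$ is a real function of independent bits with means $p_i$, then $\operatorname{Var}F\le\sum_ip_i(1-p_i)\,\mathbb E(D_iF)^2$. Here $D_iF$ is the difference between the values of $F$ with bit $i$ set to 1 and to 0.

(2) *Whitney's theorem* [Whitney, 1957]. For each $K$ there is a constant $C_K$ such that every continuous $f$ on a compact interval is uniformly within $C_K\sup|\Delta_u^Kf(x)|$ of a polynomial of degree less than $K$. Here $\Delta_uf(x)=f(x+u)-f(x)$, and the supremum is over all $x,x+Ku$ in the interval.

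(3) If $a<b$, the image of a semialgebraic map from a subset of $\mathbb R^a$ to $\mathbb R^b$ lies in the zero set of a nonzero polynomial [Bochnak, Coste and Roy, 1998].

## 3 The measures that obey a smooth law

We begin by putting a nonsingular law in a normal form. Let $t_1,\dots,t_s$ have rank at most $k$. Fix $i$ and its $k$ pairs. For $S\subseteq[k]$, let $b_l(S)$ be $b_l^1$ if $l\in S$ and $b_l^0$ otherwise, and put
$$\sigma_{ij}(S)=\{l : t_j(b_l(S))=1\}.$$
These sets have the following meaning. Given a $k$-cube, make all variables true on $W$, give them the values $b_l(S)$ on $Z_l$, and make them false elsewhere. Then $t_j$ defines the vertex $W\cup Z_{\sigma_{ij}(S)}$.

**3.1 Lemma.** Let $R$ be analytic near $a\in\mathbb R^s$, with $R(a)=0$ and $\partial_iR(a)\ne0$. There is an analytic function $G^i$, vanishing at 0 together with its first derivatives, with the following property. If real arrays $y^1,\dots,y^s$ near 0 satisfy
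$$R\big((a_j+y^j_{\sigma_{ij}(S)})_{j\le s}\big)=0\quad\text{for all }S\subseteq[k],\tag{1}$$
then $\Delta y^i=G^i(y^1,\dots,y^s)$.

*Proof.* Write $R(a+z)=\sum_j\partial_jR(a)z_j+R_2(z)$, and sum (1) over $S$ with signs $(-1)^{k-|S|}$. We have $\sigma_{ii}(S)=S$. For $j\ne i$ there is an $l$ whose membership in $S$ does not affect $\sigma_{ij}(S)$, so the linear terms in $y^j$ cancel. What remains is $\partial_iR(a)\Delta y^i$ plus a signed sum of values of $R_2$. □

We therefore study the equation
$$\Delta y=G(y)\tag{2}$$
for arrays with entries in $\mathbb R^d$, where $G$ is analytic near 0, $G(0)=0$ and $DG(0)=0$. In Lemmas 3.2, 3.4 and 3.5, $\delta>0$ is a sufficiently small constant that depends only on $G$.

The first consequence of (2) is that few disjoint additions to an event can matter much.

**3.2 Lemma.** Let $m$ be defined on the events contained in $E$, with $|m|\le\delta$. Suppose that $(m(Z_S))_S$ satisfies (2) for all disjoint $Z_1,\dots,Z_k\subseteq E$. Then there is a constant $C$, depending only on $G$, such that every cube $(W;Z_1,Z_2,\dots)$ in $E$, of any dimension, has the following property:

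(∗) the $j$-th largest of the numbers $|m(W\cup Z_i)-m(W)|$ is at most $Cj^{-2/3}$.

*Proof.* Let $\eta$ be the Lipschitz constant of $G$ on arrays bounded by $\delta$. It tends to 0 with $\delta$. Given a $k$-cube $(U;Y_1,\dots,Y_k)$, subtract (2) for $U,Y_2,\dots,Y_k$ from (2) for $U\cup Y_1,Y_2,\dots,Y_k$. This gives
$$|\Delta(m(U\cup Y_S))_S|\le\eta\max_{S\not\ni1}|m(U\cup Y_1\cup Y_S)-m(U\cup Y_S)|.\tag{3}$$

There is a constant $\kappa=\kappa(k)$ such that, for every polynomial $p$ of degree less than $k$ and every positive multiple $n$ of $k$,
$$|p(1)-p(0)|\le\frac\kappa n\max_{j=0,\dots,n}|p(j)|.\tag{4}$$
Indeed, the derivative of $\tau\mapsto p(n\tau)$ on $[0,1]$ is controlled by its values at $0,1/k,\dots,1$. Fix a multiple $n$ of $k$ with $n/(2\kappa)\ge L^{2/3}$, where $L=2dn$. Then take $\delta$ so small that $2\eta\binom nk\le1$.

Fix $W$. For $Z\subseteq E\setminus W$ put $w(Z)=\sup_{Y\subseteq Z}|m(W\cup Y)-m(W)|$. We claim that if $L$ disjoint events all have $w>a$, then their union has $w>L^{2/3}a$.

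Let $b$ be the value of $w$ on the union. In each of the $L$ events choose a subevent whose increment exceeds $a$ in norm. For $n$ of these subevents, say $Y_1,\dots,Y_n$, this happens in the same coordinate and with the same sign. Let $\phi(j)$ be the average of that signed coordinate of $m(W\cup Y_S)-m(W)$ over the sets $S\subseteq[n]$ of size $j$. Then $\phi(0)=0$, $\phi(1)>a$ and $|\phi|\le b$.

Each $k$-th difference of $\phi$ is an average of differences over $k$-cubes, so by (3) it is at most $2\eta b$ in absolute value. Let $p$ interpolate $\phi$ at $0,\dots,k-1$. Summing the differences $k$ times gives $|\phi(j)-p(j)|\le2\eta b\binom jk\le b$. By (4), $a<2\kappa b/n$, which proves the claim.

By induction, if $L^r$ disjoint events all have $w>a$, then $L^{2r/3}a<2\delta$. Taking the largest $r$ with $L^r\le j$ gives (∗) with $C=2\delta L^{2/3}$. □

The exponent $2/3$ exceeds $1/2$, and this is enough for a law of large numbers.

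**3.3 Lemma.** Let $m:\mathcal B\to\mathbb R^d$ be bounded and fine. Suppose there are a constant $C$ and a partition $\pi_0$ such that (∗) holds for every cube whose $Z_i$ all lie in one cell of $\pi_0$. Then $m$ is concentrated. Moreover, there is a constant $C'$ such that
$$|M(x+u)-M(x)|\le C'n^{-2/3}$$
for all fuzzy events $x,u$ and positive integers $n$ with $x+nu\le1$.

*Proof.* Let $\pi$ refine $\pi_0$ and have cells of influence at most $\varepsilon$, and write $W=W_{\pi,x}$. By 2.7(1), the variance of each coordinate of $m(W)$ is at most
$$\mathbb E\sum_{Z\in\pi,\ Z\cap W=\emptyset}|m(W\cup Z)-m(W)|^2\ \le\ |\pi_0|\sum_{j\ge1}\min(\varepsilon^2,C^2j^{-4/3}).$$
This tends to 0 with $\varepsilon$.

For the second claim we may change $x$ on one cell of $\pi_0$ at a time, so assume that $u$ is supported in one cell. Put each cell of $\pi$ independently into $W$ with probability $x$, into each of $Z_1,\dots,Z_n$ with probability $u$, and otherwise into none of them. Every $W\cup Z_i$ is distributed as $W_{\pi,x+u}$. By (∗), the average of the $n$ increments has norm at most $3Cn^{-2/3}$. Now take expectations and the limit. □

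Next we solve (2) along a ray.

**3.4 Lemma.** There are constants $\rho,K>0$ and a map $h$, depending only on $G$, with the following properties. The map $h$ is analytic on the polydisc $|a|<2\rho$ in $(\mathbb C^d)^k$, is real on real points, and has $h(0)=0$.

Let $g:[0,1]\to\mathbb R^d$ satisfy $|g|\le\delta$, and let it have an asymptotic expansion $\sum_{j\ge0}a_j\tau^j$ to all orders at 0, with $a_0=g(0)$. Suppose that the array $(g(|S|\tau/k))_S$ satisfies (2) for every $\tau\in[0,1]$. Then
$$|a_j|\le K\sup|g|\le\rho\quad(j<k),\qquad g(1)=h(a_0,\dots,a_{k-1}).$$

*Proof.* Work in the Banach space of series $u=\sum u_j\tau^j$ with $u_j\in\mathbb C^d$ and norm $\sum|u_j|$. The scalar series form a Banach algebra, and the substitutions $\tau\mapsto c\tau$ with $0\le c\le1$ do not increase the norm. Hence
$$\mathcal G(u)(\tau)=G\big((u(|S|\tau/k))_S\big)$$
defines an analytic map near 0, which vanishes at 0 together with its derivative.

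The left side of (2) multiplies $u_j$ by
$$\omega_j=\sum_{i=0}^k(-1)^{k-i}\binom ki(i/k)^j.$$
This is the probability that a random map $[j]\to[k]$ is onto, so $\omega_j\ge\omega_k>0$ for $j\ge k$. Consider the equations
$$\omega_ju_j=\mathcal G(u)_j\qquad(j\ge k).\tag{5}$$
By the analytic implicit function theorem, for small $a=(a_0,\dots,a_{k-1})$ they have a solution $u^a$ whose first $k$ coefficients are $a$. It depends analytically on $a$, and its remaining coefficients have total norm $O(|a|^2)$. Put $h(a)=u^a(1)$.

The solution is unique even among formal series. Indeed, $\mathcal G(u)_j$ is the sum of a function of $u_0,\dots,u_{j-1}$ and of
$$\sum_S(|S|/k)^j\,\partial_SG(a_0,\dots,a_0)\,u_j,$$
and the matrix acting on $u_j$ has norm less than $\omega_k$ when $a_0$ is small. In particular $h$ is real on real points.

By equivalence of norms on polynomials of degree less than $k$, we can choose $K\ge1$ and a small $\rho$ such that
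$$|a|\le K\sup_{[0,1]}|u^a|\qquad\text{whenever }|a|\le\rho.$$
We also require that $G$ be $\frac12$-Lipschitz on a ball containing all the arrays considered below, and that $K\delta<\rho$.

Now let $g$ be given. Let $\tau_0\in(0,1]$ be the largest number for which $b=(a_j\tau_0^j)_{j<k}$ has norm at most $\rho$. The asymptotic series of $g(\tau_0\tau)$ satisfies (2) formally. By uniqueness it equals $u^b$, so $u^b$ satisfies (2) exactly. The bounded function
$$e(\tau)=\sup_{0\le\tau'\le\tau}|g(\tau_0\tau')-u^b(\tau')|$$
is $O(\tau^N)$ for every $N$. Subtracting the two instances of (2) and isolating the entry $S=[k]$ gives
$$e(\tau)\le2^ke\big((1-\tfrac1k)\tau\big)+\tfrac12e(\tau).$$
Hence $e(\tau)\le2^{(k+1)n}e((1-\frac1k)^n\tau)$ for all $n$, and so $e=0$.

It follows that $|b|\le K\sup|g|<\rho$. By maximality $\tau_0=1$, and both claims follow. □

The next lemma shows that the asymptotic expansion exists automatically.

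**3.5 Lemma.** Let $M:[0,1]^n\to\mathbb R^d$ satisfy $|M|\le\delta$ and be Hölder continuous with exponent $1/2$ near 0. Suppose that $(M(x_S))_S$ satisfies (2) whenever $x_1,\dots,x_k\ge0$ and $x_{[k]}\le1$. Then there are homogeneous polynomial maps $M_j$ of degree $j$ such that, for all $x\in[0,1]^n$,
$$M(x)=h(M_0,M_1(x),\dots,M_{k-1}(x)),\qquad|M_j(x)|\le K\sup|M|\le\rho\quad(j<k).$$
Here $M_j(x)$ is the coefficient of $\tau^j$ in the expansion of $M(\tau x)$ at 0.

*Proof.*

(1) We first modify the equation. Put
$$\tilde G(y)=\sum_{J\subseteq[k]}(-1)^{k-|J|}G\big((y_{S\cap J})_S\big),\qquad\Phi(y)=\Delta y-\tilde G(y).$$
If $y=(M(x_S))_S$, then the summands with $J\ne[k]$ vanish, by (2) with $x_i=0$ for $i\notin J$. So $\Phi(y)=0$.

The function $\tilde G$ vanishes on every small array that is independent of some index, and such arrays span the kernel of $\Delta$. Therefore the derivative of $\Phi$ at the constant array $M(0)$ has the form $(I-\Lambda)\Delta$ for a $d\times d$ matrix $\Lambda$. For small $\delta$, $I-\Lambda$ is invertible.

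(2) We prove, for $\beta=\frac14,\frac34,\frac54,\dots$, that $M(x)=q(x)+O(|x|^\beta)$ for some polynomial $q$. The implied constants may depend on $M$, $n$ and $\beta$. For $\beta=\frac14$ take $q=M(0)$.

Assume the claim for $\beta$, and put $\beta'=\beta+\frac12$. Let $x_{[k]}\in[0,\tau]^n$ with $\tau$ small, and let $y$ and $y'$ be the arrays of $M$ and $q$. Both are within $O(\tau^{1/2})$ of the constant array, and $y-y'=O(\tau^\beta)$. Thus
$$0=\Phi(y)=\Phi(y')+(I-\Lambda)\Delta(y-y')+O(\tau^{\beta'}).$$
Since $\Phi(y')$ and $\Delta y'$ are analytic in $x_1,\dots,x_k$, there is a polynomial $p$ with
$$\Delta y=p(x_1,\dots,x_k)+O(\tau^{\beta'}).$$

Take $x_1=x$ and $x_2=\dots=x_k=u$. The left side becomes $\Delta_u^{k-1}M(x)-\Delta_u^{k-1}M(0)$. Let $D\ge0$ bound the degree of $p$, and take $D+1$ further differences in $x$ with step $u$. We obtain
$$\Delta_u^{k+D}M(x)=O(\tau^{\beta'})\qquad\text{for }x,u\ge0\text{ with }x+(k+D)u\in[0,\tau]^n.$$

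Let $I_i$ be polynomial interpolation in the $i$-th coordinate at $k+D$ equally spaced points of $[0,\tau]$. Its norm does not depend on $\tau$, and Whitney's theorem gives $M-I_iM=O(\tau^{\beta'})$. By telescoping, the polynomial $q_\tau=I_1\cdots I_nM$ is within $O(\tau^{\beta'})$ of $M$ on $[0,\tau]^n$.

Let $\tau$ run through the small powers of $\frac12$. The coefficients of total degree $j$ in $q_\tau-q_{\tau/2}$ are $O(\tau^{\beta'-j})$. Hence for $j<\beta'$ the coefficients of $q_\tau$ converge, with error $O(\tau^{\beta'-j})$, while for $j>\beta'$ they are themselves $O(\tau^{\beta'-j})$. As $\beta'$ is not an integer, the limiting coefficients give the required polynomial.

(3) So $M$ has an expansion $\sum_jM_j$ to all orders at 0, with $M_j$ homogeneous of degree $j$. Apply Lemma 3.4 to $g(\tau)=M(\tau x)$. □

We can now prove the global result.

**3.6 Theorem.** Let $\mu$ be a fine capacity, and let $t_1,\dots,t_s$ be positive terms of rank at most $k$. Suppose that all but finitely many values in $[0,1]$ are smooth. Then there are bounded $(k-1)$-additive functions $P_1,\dots,P_r$ and a continuous $H:\mathbb R^r\to[0,1]$ such that
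$$\mu(A)=H(P_1(A),\dots,P_r(A))\quad\text{for all }A\in\mathcal B.$$
If $q-1$ values in $(0,1)$ are not smooth, one can take $r\le qk^2$.

*Proof.* Let $\Gamma=\{0=c_0<\dots<c_q=1\}$ consist of 0, 1 and the values that are not smooth.

(1) *The local equations.* Let $c\notin\Gamma$. Apply Lemma 3.1 at $a=(c,\dots,c)$, with an index $i$ whose partial derivative is nonzero and with $y^1=\dots=y^s$. We get a scalar equation (2) and a number $\delta_c>0$, small enough for the lemmas. The array $(\mu(W\cup Z_S)-c)_S$ of a $k$-cube satisfies this equation whenever it is bounded by $\delta_c$.

(2) *Concentration.* For $\theta>0$, let $\psi(c)$ be the length of the set of points of $[0,c]$ at distance at least $\theta$ from $\Gamma$. The function $\psi$ is 1-Lipschitz, and it tends uniformly to the identity as $\theta\to0$.

Cover the values at distance at least $\theta/2$ from $\Gamma$ by finitely many intervals $(c-\delta_c/2,c+\delta_c/2)$. Choose a partition $\pi_0$ whose cells have influence less than $\theta/2$ and less than each of these $\delta_c/2$. Let $E$ be a cell and $W$ an event.

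- If $\mu(W)$ is at distance less than $\theta/2$ from $\Gamma$, then $\psi(\mu(W\cup Z))$ is constant for $Z\subseteq E$.
- Otherwise Lemma 3.2 applies to $Z\mapsto\mu(W\cup Z)-c$ on $E\setminus W$, for one of the chosen $c$.

Thus $\psi\circ\mu$ satisfies the hypotheses of Lemma 3.3. Letting $\theta\to0$ shows that $\mu$ is concentrated. If $M$ is its extension, then $\psi\circ M$ is the extension of $\psi\circ\mu$.

(3) *Continuity.* Step (2) did not use monotonicity. So it also applies to $A\mapsto\mu(\Omega\setminus A)$, which has the same profiles in the dual terms. Lemma 3.3 therefore bounds both the upward and the downward increments of $\psi\circ M$.

To compare nearby fuzzy events $x\le x'$, use the upward bound where $x\le\frac12$ and the downward bound elsewhere. For general $x,x'$, pass through their minimum. This shows that $\psi\circ M$ is Hölder with exponent $2/3$ in the supremum norm. As $\theta$ is arbitrary, $M$ is uniformly continuous.

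By the transfer principle, the equation from step (1) holds for the fuzzy arrays $(M(x+x_S)-c)_S$ that are bounded by $\delta_c/2$.

(4) *The functions $P_i$.* For $1\le p\le q$ choose a constant fuzzy event $\alpha_p\in(0,1)$ with $M(\alpha_p)\in(c_{p-1},c_p)$. For a small $\varepsilon>0$, Lemma 3.5 applies on every partition to $x\mapsto M(\alpha_p+\varepsilon x)-M(\alpha_p)$. The Hölder condition holds because, for small $\theta$, $\psi$ is a translation near $M(\alpha_p)$. We obtain
$$M(\alpha_p+\varepsilon x)=M(\alpha_p)+h_p(0,M_{p,1}(x),\dots,M_{p,k-1}(x))\tag{6}$$
for all fuzzy events $x$. The $M_{p,j}$ are Taylor coefficients along rays, so they do not depend on the partition.

Let $P_1(A),\dots,P_r(A)$ list the coefficients of all the polynomials
$$(\xi,\zeta)\mapsto M_{p,j}(\xi1_A+\zeta1_{\Omega\setminus A})\qquad(1\le p\le q,\ 1\le j<k).$$
They are $(k-1)$-additive functions of $A$. They are bounded because these polynomials are uniformly bounded on $[0,1]^2$. Also $r\le qk^2$.

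(5) *The $P_i$ determine $\mu$.* Write $P=(P_1,\dots,P_r)$. It suffices to show that
$$P(A_n)-P(B_n)\to0\quad\text{implies}\quad\mu(A_n)-\mu(B_n)\to0.$$
For then $\mu$ is a uniformly continuous function of $P$, and this function extends continuously to $\mathbb R^r$.

Put $F_A(\xi,\zeta)=M(\xi1_A+\zeta1_{\Omega\setminus A})$, so that $F_A(1,0)=\mu(A)$. These functions on $[0,1]^2$ are monotone and equicontinuous. Passing to subsequences, we may assume that $F_{A_n}\to F$ and $F_{B_n}\to F'$ uniformly, and we must show that $F=F'$. By (6), they agree on each square $[\alpha_p,\alpha_p+\varepsilon]^2$.

The local equations and the Hölder bounds pass to $F$ and $F'$. Lemma 3.5, applied to small squares, shows that each of them is analytic at every interior point where its value is not in $\Gamma$.

We claim that the open set
$$U_p=\{w\in(0,1)^2 : c_{p-1}<F(w)<c_p\}$$
is connected. By monotonicity it meets each line of slope 1 in an interval. It is therefore enough to show that every such line passing between two points $w,w'\in U_p$ meets $U_p$. If $w$ and $w'$ are comparable, the segment joining them lies in $U_p$. If not, consider the rectangle that they span. The line enters it at a point below $w$ or $w'$, where $F<c_p$. It leaves at a point above $w$ or $w'$, where $F>c_{p-1}$. By continuity it meets $U_p$.

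Consider the points of $U_p$ near which $F=F'$. They form a nonempty open set. At a limit point in $U_p$, the two functions have the same value outside $\Gamma$, so both are analytic on a disc around it and agree on that disc. Hence $F=F'$ on $U_p$.

By symmetry, $F$ and $F'$ can differ in the open square only where both take values in $\Gamma$. So the continuous function $F-F'$ takes finitely many values there, one of which is 0. Thus $F=F'$. □

For the four terms of (FP4), ordinary probabilities suffice.

**3.7 Corollary.** Let a fine capacity obey a law
$$R\big(\mu(A),\mu(B),\mu(A\cap B),\mu(A\cup B)\big)=0$$
whose gradient does not vanish identically on the diagonal. Then $\mu$ is a continuous function of finitely many finitely additive probabilities. If the gradient is nonzero at $(c,c,c,c)$ for all $0<c<1$, one probability suffices.

*Proof.* Here $k=2$. The coefficients in step (4) are $M_{p,1}(1_A)$ and $M_{p,1}(1)-M_{p,1}(1_A)$. The function $A\mapsto M_{p,1}(1_A)$ is finitely additive, and it is nonnegative because $M$ is monotone. So it is zero or a multiple of a probability. In the last case of the statement, $q=1$. □

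## 4 Beyond smooth laws

Axioms written with minima, maxima and truncations may be singular along the whole diagonal. In subsection (a) we drop smoothness. In subsection (b) we allow negations in the crisp formulas. Subsection (c) shows the limits of the results.

### (a) Arbitrary negation-free laws

**4.1 Definition.** A function $\mu:\mathcal B\to[0,1]$ is *regular of type $(r,j)$* at an event if, on some open ball containing that event,
$$\mu(A)=H(P_1(A),\dots,P_r(A)).$$
Here the $P_i$ are bounded $j$-additive functions on $\mathcal B$, their absolute values on the ball are at most some $\rho>0$, and $H$ is analytic on the complex polydisc of radius $2\rho$. The events at which this holds form an open set.

**4.2 Theorem.** Let $\mu:\mathcal B\to[0,1]$ be fine, and let it obey a law in $s$ positive terms of rank at most $k$. Then $\mu$ is regular of type $(s(k-1),k-1)$ on a dense open set of events.

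*Proof.* Fix a nonempty open set $\mathcal U$ of events. We shall find a regular event in it.

(1) *A nonsingular instance.* The tuples $\bar A$ with all $t_i(\bar A)\in\mathcal U$ form an open set. It is nonempty, since it contains $(C,\dots,C)$ for $C\in\mathcal U$.

Consider triples consisting of a nonempty open subset $\mathcal O$ of this set, a set $I\subseteq[s]$, and a nonzero analytic function $R$ on a connected open subset of $\mathbb R^I$ that is defined and zero at the $I$-part of every profile from $\mathcal O$. The given law supplies one such triple. Choose one with $|I|$ minimal. Clearly $I\ne\emptyset$.

Let $o\ge1$ be the least order of vanishing of $R$ at these profiles. Replacing $R$ by a suitable derivative of order $o-1$, we may assume that its gradient is nonzero at one of them. After renumbering and shrinking $\mathcal O$, the implicit function theorem lets us assume that
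$$R=y_1-\phi(y_{I\setminus\{1\}}),$$
with $\phi$ analytic on an open box.

No partial derivative of $\phi$ is identically zero, since otherwise a variable could be dropped from $I$. No such derivative vanishes on all profiles from a nonempty open subset of $\mathcal O$, since that would be a relation omitting $y_1$. So each of them is nonzero on a dense open subset of $\mathcal O$.

Hence there is $\bar A\in\mathcal O$ such that, with $C_i=t_i(\bar A)$ and $a_i=\mu(C_i)$, we have $\partial_iR(a)\ne0$ for all $i\in I$. From now on, indices of terms range over $I$.

(2) *Changing the tuple inside a small event.* Let $\|E\|<\delta'$. The constant $\delta'$ will be decreased finitely often, independently of $E$. For $Z\subseteq E$ put
$$m^i(Z)=\mu((C_i\setminus E)\cup Z)-a_i .$$
The vector $m=(m^i)_{i\in I}$ satisfies $|m|\le\|E\|$.

Every tuple that agrees with $\bar A$ outside $E$ lies in $\mathcal O$. Given $i$, $S$ and disjoint $Z_1,\dots,Z_k\subseteq E$, give the variables the values $b_l(S)$ on $Z_l$ and make them false on the rest of $E$. This shows that the arrays $y^j_S=m^j(Z_S)$ satisfy (1) for every $i$. By Lemma 3.1, $m$ satisfies an equation (2) with $d=|I|$, in which $G$ does not depend on $E$.

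Lemmas 3.2 and 3.3 show that $A\mapsto m(A\cap E)$ is concentrated, and that its extension is Hölder on the fuzzy events bounded by $\frac12$. Fix a partition of $E$ into $n$ cells, on each of which the tuple $\bar A$ has constant truth values. By Lemma 3.5, the extension is given on $[0,1]^n$ by
$$F(x)=h(F_0,F_1(x),\dots,F_{k-1}(x)),\qquad|F_j(x)|\le K\|E\|,$$
with homogeneous polynomials $F_j$.

A polynomial of degree less than $k$ that is bounded by $b$ on $[0,1]^n$ is bounded by $C_kb$ on $[-3,3]^n$, with $C_k$ independent of $n$. To see this, write a point as $3x^+-3x^-$, where $x^\pm\in[0,1]^n$ have disjoint supports, and restrict the polynomial to the plane that they span. For small $\delta'$, the formula for $F$ therefore defines an analytic map on $(-3,3)^n$, bounded by a fixed multiple of $\|E\|$.

(3) *Expansion at the events $C_i$.* Let $(z_b)$ be vectors in $\mathbb R^n$ with sum 1, indexed by the Boolean evaluations $b$. Put $x_i(z)=\sum_{t_i(b)=1}z_b$. If all $z_b\ge0$, the transfer principle gives
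$$R\big((a_i+F^i(x_i(z)))_{i\in I}\big)=0.\tag{7}$$
By analytic continuation, (7) holds on the whole convex set of those $z$ for which every $x_i(z)$ lies in $(-3,3)^n$.

Put $V^i(u)=F^i(1_{C_i\cap E}+u)$ for $u\in(-2,2)^n$, so that $V(0)=0$. Fix $u\in[-1,1]^n$, $\tau\in[0,1]$, $i$ and $S$. Start from the $z$ that describes $\bar A$ on $E$. For each $l$, subtract $\tau u/k$ from $z_{\bar0}$ and add it to $z_{b_l(S)}$. Then
$$x_j(z)=1_{C_j\cap E}+|\sigma_{ij}(S)|\,\tau u/k .$$
By (7), the array $(V(|S|\tau u/k))_S$ satisfies (1) for every $i$, and hence (2). Lemma 3.4 gives
$$V(u)=h(0,V_1(u),\dots,V_{k-1}(u)),\qquad|V_j(u)|\le\rho,\tag{8}$$
where $V_j$ is the Taylor term of degree $j$ of $V$ at 0.

(4) *Removing the dependence on $E$.* Let $M$ be the extension of $\mu$. Whenever $1_{C_i}+u$ is a fuzzy event, we have $V^i(u)=M(1_{C_i}+u)-a_i$. Such $u$ fill a box with nonempty interior, so they determine the analytic function $V^i$. Consequently $V_j(u)$ is unchanged when the partition is refined, or when $E$ is enlarged within the bound $\|E\|<\delta'$. It is thus well defined for every simple function $u$ whose support has influence less than $\delta'$.

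Fix a partition $E_1,\dots,E_N$ of $\Omega$ with cells of influence less than $\delta'/k$. For an arbitrary simple function $u$ and $1\le j<k$, put
$$Q_j(u)=\sum_{J\subseteq[N],\ |J|\le j}\ \sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,V_j(u1_{E_{J'}}).$$
On each partition this is a polynomial of degree at most $j$, and it is uniformly bounded for $|u|\le1$. If the support of $u$ has influence less than $\delta'$, then $J\mapsto V_j(u1_{E_J})$ is $j$-additive, and Möbius inversion gives $Q_j(u)=V_j(u)$.

Finally take $C=C_1\in\mathcal U$. For $\|A\triangle C\|<\delta'$, apply (8) with $E=A\triangle C$ and $u=1_A-1_C$. We get
$$\mu(A)=a_1+h^1\big(0,Q_1(1_A-1_C),\dots,Q_{k-1}(1_A-1_C)\big).$$
The $|I|(k-1)$ coordinates of the $Q_j(1_A-1_C)$ are bounded $(k-1)$-additive functions of $A$. □

**4.3 Remark.** Conversely, suppose that $\mu=H(P_1,\dots,P_r)$ with $H$ semialgebraic and all $P_i$ $j$-additive. On an $n$-cube, the $2^n$ values of $\mu$ are semialgebraic functions of at most $r(n+1)^j$ numbers. By 2.7(3), $\mu$ obeys a polynomial law in the $n$-cube terms for large $n$.

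### (b) Axioms with negation

A law that is solved for one of its terms may contain negations. It still implies a negation-free law.

**4.4 Lemma.** Let $t$ be a Boolean term that is neither a tautology nor a contradiction. Let $t_1,\dots,t_s$ be Boolean terms, none of them equivalent to $t$ or to $\neg t$. Suppose that
$$\mu(t(\bar A))=F\big(\mu(t_1(\bar A)),\dots,\mu(t_s(\bar A))\big)\quad\text{for all }\bar A\in\mathcal B^v,$$
with $F$ semialgebraic. Then $\mu$ obeys a polynomial law in the $n$-cube terms, for an $n$ that depends only on $t,t_1,\dots,t_s$.

*Proof.* Let $X$ be a set of $n+2$ points. We construct a family $\mathcal D$ of fewer than $2^n$ subsets of $X$ such that every other subset equals $t(\bar A)$ for some tuple with all $t_i(\bar A)\in\mathcal D$.

This suffices. An $n$-cube, together with the complement of its union, divides $\Omega$ into $n+2$ parts. The values of $\mu$ on all unions of these parts are then fixed semialgebraic functions of $|\mathcal D|$ numbers, and 2.7(3) applies.

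Let $\mathcal D_0$ contain $\emptyset$, $X$, and each other subset independently with probability $\frac18$. Consider a set $B\subseteq X$ such that $B$ and its complement both have at least $|X|/3$ points. All but a fraction $o(1)$ of the subsets are of this kind.

Choose uniformly a tuple $\bar A$ with $t(\bar A)=B$. A nonconstant $t_i$ is nonconstant either on the evaluations satisfying $t$ or on those falsifying $t$. So $t_i(\bar A)$ equals any prescribed set with probability at most $(1-2^{-v})^{|X|/3}$.

Hence, for any fixed $q$ and large $n$, we can successively choose $q$ tuples with $t(\bar A)=B$ such that no set occurs as a value of the nonconstant $t_i$ for two different tuples. Independently for each tuple, all its values $t_i(\bar A)$ lie in $\mathcal D_0$ with probability at least $8^{-s}$. Since $q$ is arbitrary, the expected number of sets $B$ with no suitable tuple is $o(2^n)$.

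Add these sets to $\mathcal D_0$. The resulting family has expected size at most $(\frac12+o(1))2^n$. □

**4.5 Corollary.** Let $T$ extend $FC$ by an axiom scheme
$$\big(f_t\leftrightarrow\Psi(f_{t_1},\dots,f_{t_s}),\ 1\big),$$
where $\Psi$ is any formula of $RPL^+$ and the crisp formulas are as in Lemma 4.4.

(1) Every fine model of $T$ is regular on a dense open set of events, of a type that depends only on the crisp formulas.

(2) Suppose also that $t,t_1,\dots,t_s$ is a list of positive terms, and that the truth function of $\Psi$ is analytic near $(c,\dots,c)$ for all but finitely many $c$. Then every fine model of $T$ is a continuous function of finitely many bounded functions that are additive of finite order.

*Proof.* Part (1) follows from Lemma 4.4 and Theorem 4.2, and part (2) from Theorem 3.6. □

### (c) Limits of the results

**4.6 Example (fineness is needed).** On an infinite algebra, let $\mu(\Omega)=1$ and $\mu(A)=0$ otherwise. This necessity measure obeys the nonsingular law $\mu(A\cap B)=\mu(A)\mu(B)$.

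By the Weierstrass approximation theorem, any function of the form given in Theorem 3.6 is a uniform limit of functions that are additive of finite order. Suppose that a $j$-additive $P$ were within $\frac13$ of $\mu$. Take a partition into $n$ nonempty cells, and let $p(i)$ be the average of $P$ over the unions that omit $i$ cells. Then $p$ is a polynomial of degree at most $j$, it is bounded by $\frac43$ on $0,\dots,n$, and $p(0)-p(1)\ge\frac13$. For large $n$ this contradicts (4).

**4.7 Example (Theorem 4.2 cannot be made global).** Let $\lambda$ be the fair-coin probability on the crisp formulas in countably many variables. For each $j$, take a new block of variables, with $N$ atoms. In its algebra choose a family $\mathcal C_j$ of more than $(N+1)^j$ events of probability $\frac12$ such that $\lambda(C\triangle C')\ge\frac14$ for distinct members. This is possible for large $N$, because a greedy choice gives exponentially many. Members of different families are independent, so they are at $\lambda$-distance $\frac12$.

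By counting dimensions, there are numbers $w_C$ for $C\in\mathcal C_j$, not all zero, such that $\sum_Cw_CP(C)=0$ for every $j$-additive $P$. Let $\mathcal S$ be the set of events, from all the families, with $w_C>0$. Put
$$\mu(A)=\lambda(A)+\max\Big(0,\ \tfrac1{10}-\inf_{C\in\mathcal S}\lambda(A\triangle C)\Big).$$
The second summand is 1-Lipschitz for the $\lambda$-distance, so $\mu$ is a fine capacity. Within each family $\sum w_C=0$, and hence $\sum w_C\mu(C)=\frac1{20}\sum|w_C|$. So $\mu$ is at uniform distance at least $\frac1{20}$ from every function that is additive of finite order. It has no representation as in Theorem 3.6.

Nevertheless $\mu$ obeys a polynomial law. In any 81-cube, four of the $Z_i$ have total probability less than $\frac1{20}$. At most one member of $\mathcal S$ lies within $\frac1{10}$ of some vertex of the corresponding 4-cube. On that cube $\mu$ is the maximum of two 1-additive functions, so its 16 values depend semialgebraically on 10 numbers. By 2.7(3), a fixed nonzero polynomial vanishes at these values. The product of these polynomials over all choices of four indices is a law.

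**4.8 Example (the order $k-1$ in Theorem 4.2 is optimal).** On the Borel subsets of $[0,1]\times[j]$, let $\mu(A)$ be the Lebesgue measure of $\{\omega:\{\omega\}\times[j]\subseteq A\}$. This is a fine $j$-additive capacity, so it obeys a law of rank at most $j+1$.

Given an event $C$ and a short interval $J$, put $W=C\setminus(J\times[j])$. For each $j$-element set $S\subseteq[n]$ take a subinterval of $J$ of length $w_S$, these subintervals being disjoint. Distribute its $j$ copies among the $Z_i$ with $i\in S$, one to each. Then
$$\mu(W\cup Z_T)=\mu(W)+\sum_{S\subseteq T}w_S .$$
Thus the profiles of $n$-cubes in any ball have dimension at least $\binom nj$. Regularity of type $(r,j-1)$ would bound their Hausdorff dimension by $r(n+1)^{j-1}$. So $\mu$ is nowhere regular of such a type.

**4.9 Example (the negation must be excluded in Corollary 4.5).** Let $\mu=\vartheta\circ\lambda$, where $\vartheta$ is a nowhere analytic increasing homeomorphism of $[0,1]$ with $\vartheta(1-x)=1-\vartheta(x)$. This is a fine model of $f_{\neg\varphi}\leftrightarrow\neg f_\varphi$.

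Suppose that $\mu$ were regular somewhere. Truncating the power series of $H$ would approximate $\mu$ on a ball by $O(n)$-additive functions, with error exponentially small in $n$. Average these functions over random changes inside a small event, as in 2.6. This approximates $\vartheta$ on an interval by polynomials of degree $O(n)$, with the same error. By Bernstein's theorem on geometric polynomial approximation, $\vartheta$ would be analytic there, which is a contradiction.

## 5 Conclusions and open problems

We have studied the uncertainty calculi obtained from an equational axiom of unrestricted length. For fine capacities, a negation-free analytic law that is smooth at all but finitely many values gives only continuous functions of finitely many additive quantities of finite order. Without smoothness, the corresponding statement holds locally on a dense open set, and it can fail globally. We have not determined which functions $H$ are compatible with a given law, and our theorems say nothing about calculi defined by inequalities alone. The following questions remain open.

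- Does the global representation hold for all the axioms of Corollary 4.5(1)? The law in Example 4.7 is not solved for any of its terms.
- Can analyticity be weakened to continuity for laws solved for one term? This is so in the classical associativity theorem, which our results therefore do not contain.
- Is there a structure theorem without fineness, with necessity measures as a second building block?

## References

[Aczél, 1966] J. Aczél. *Lectures on Functional Equations and Their Applications*. Academic Press.

[Aumann and Shapley, 1974] R. J. Aumann and L. S. Shapley. *Values of Non-Atomic Games*. Princeton University Press.

[Bochnak, Coste and Roy, 1998] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer.

[Boucheron, Lugosi and Massart, 2013] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press.

[Campanato, 1964] S. Campanato. Proprietà di una famiglia di spazi funzionali. *Ann. Scuola Norm. Sup. Pisa* 18, 137–160.

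[Cox, 1946] R. T. Cox. Probability, frequency and reasonable expectation. *Amer. J. Physics* 14, 1–13.

[Dubois and Prade, 1982] D. Dubois and H. Prade. A class of fuzzy measures based on triangular norms. *Int. J. General Systems* 8, 43–61.

[Grabisch, 1997] M. Grabisch. $k$-order additive discrete fuzzy measures and their representation. *Fuzzy Sets and Systems* 92, 167–189.

[Hájek, Godo and Esteva, 1995] P. Hájek, L. Godo and F. Esteva. Fuzzy logic and probability. *Proc. 11th Conference on Uncertainty in Artificial Intelligence*, 237–244.

[Halpern, 1999] J. Y. Halpern. A counterexample to theorems of Cox and Fine. *J. Artificial Intelligence Research* 10, 67–85.

[Mesiar, 1999] R. Mesiar. Generalizations of $k$-order additive discrete fuzzy measures. *Fuzzy Sets and Systems* 102, 423–428.

[Miranda, Grabisch and Gil, 2005] P. Miranda, M. Grabisch and P. Gil. Axiomatic structure of $k$-additive capacities. *Mathematical Social Sciences* 49, 153–178.

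[Nisan and Szegedy, 1994] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity* 4, 301–313.

[Owen, 1972] G. Owen. Multilinear extensions of games. *Management Science* 18, P64–P79.

[Paris, 1994] J. B. Paris. *The Uncertain Reasoner's Companion*. Cambridge University Press.

[Poincaré, 1890] H. Poincaré. Sur une classe nouvelle de transcendantes uniformes. *J. Math. Pures Appl.* (4) 6, 313–365.

[Savage, 1954] L. J. Savage. *The Foundations of Statistics*. Wiley.

[Weber, 1984] S. Weber. ⊥-decomposable measures and integrals for Archimedean t-conorms ⊥. *J. Math. Anal. Appl.* 101, 114–138.

[Whitney, 1957] H. Whitney. On functions with bounded $n$-th differences. *J. Math. Pures Appl.* (9) 36, 67–95.

[Wilson, 1918] W. H. Wilson. On a certain general class of functional equations. *Amer. J. Math.* 40, 263–282.

[Zadeh, 1968] L. A. Zadeh. Probability measures of fuzzy events. *J. Math. Anal. Appl.* 23, 421–427.
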